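# Exactly Discretization-Invariant Unrolled Reconstruction: A Sharp Smoothness Threshold for Nemytskii Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

An unrolled reconstruction network defined in function space can be run on many grids, and its outputs agree up to a discretization error. For Cartesian MRI this error is known to vanish when the pointwise maps are affine and position-independent, but such networks cannot estimate unmeasured frequencies. We ask whether an expressive network can be *exact*, returning samples of one image, with one data residual, on every grid above a given size. On rectangular grids, in every dimension, the answer changes at smoothness $1/2$: exact networks with Hölder continuous outputs in $H^s$ are universal if and only if $s<1/2$. Our construction also gives a nonzero even periodic function, Hölder continuous with every exponent below $1/2$, all of whose Riemann sums vanish. Proving this regularity for the classical example of Bateman and Chowla would prove the Riemann hypothesis. On square grids in dimension $d\ge2$, smooth exact networks are universal, and we determine the optimal approximation rate in terms of output bandwidth.

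## 1. Introduction

Neural operators use one set of parameters at all resolutions. Their discretization invariance is usually an asymptotic statement: the grid implementations converge to a continuum operator [1], with errors controlled by regularity [2] or by a transport distance between discretizations [3]. Xu, Tang and Li [4] prove a result of this kind for a complete unrolled network whose prior is a Nemytskii neural operator (NNO).

They also find one case with no error at all. For Cartesian MRI, a network with affine, position-independent pointwise maps commutes with sampling, but its unmeasured Fourier coefficients do not depend on the data [4, Corollary 3.2]. They observe that the frequency mixing which lets a network fill k-space is also what causes aliasing. This suggests a question: *is discretization error a necessary price for filling k-space?*

Existing treatments of aliasing do not answer it. Representation-equivalent and spectral neural operators [5, 6] work in spaces that each admissible discretization represents without loss. A fixed coarsest grid then limits the detail available on all finer grids. Results on zero-shot super-resolution [7] concern what can be learned from coarse targets, which is a statistical question. At the other extreme, a decoder evaluated point by point [8] trivially returns samples of one image, but the fit of these samples to the measurements changes with the grid.

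We require both the image and its data residual to be independent of the grid. The fine detail of the image must then alias in such a way that its contributions to the measured frequencies cancel, on all grids at once. We treat square grids, as in [4], and rectangular grids, which also occur in multi-resolution training [9].

The simplest case is classical. In one dimension, with only the mean measured, one asks for functions whose Riemann sums all equal their integral. Möbius inversion shows that an even function with this property is constant if its Fourier series converges absolutely, and hence if its Hölder exponent exceeds $1/2$ [10, 11]. Besicovitch [12] constructed a continuous nonconstant example, and Bateman and Chowla [13] gave the example $\sum_n\mu(n)n^{-1}\cos 2\pi nx$. Under the generalized Riemann hypothesis, the estimate of Baker and Harman [14] gives this series every Hölder exponent below $1/4$. Conversely, exponent $\alpha$ for this series excludes zeros of $\zeta$ in $\operatorname{Re}s>1-\alpha$. We know of no earlier example that reaches all exponents below $1/2$.

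We construct such examples unconditionally, with any finite number of measured frequencies, and show that they are dense. This gives exact universal networks (Section 3.2). We prove a matching obstruction, including the Sobolev endpoint (Section 3.1). Finally, we show that the obstruction disappears on square grids in dimension at least two (Section 3.3).

## 2. Method

### 2.1. Function-Space Unrolling for Cartesian MRI

Write $e(t)=e^{2\pi it}$ and $e_k(x)=e(k\cdot x)$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Images are real functions in $L^2(\mathbb T^d)$, with norm $\|\cdot\|$.

Fix a coarsest resolution $N_0\ge3$ and the band $\mathcal B=\{\kappa\in\mathbb Z^d:\|\kappa\|_\infty<N_0/2\}$. The mask is a nonempty set $\mathcal P=-\mathcal P\subset\mathcal B$, and $m=\max_{\kappa\in\mathcal P}\|\kappa\|_\infty$. Measurements lie in $\mathcal Y=\{y\in\mathbb C^{\mathcal P}:y_{-\kappa}=\overline{y_\kappa}\}$, and

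$$
\mathcal Au=\widehat u|_{\mathcal P},\qquad \mathcal A^*y=\sum_{\kappa\in\mathcal P}y_\kappa e_\kappa .
$$

The network of [4] starts from $u^0=\mathcal A^*y$ and computes

$$
v^t=u^t-\omega_t\mathcal A^*(\mathcal Au^t-y),\qquad u^{t+1}=\mathcal D_t(v^t),\qquad 0\le t<K .
$$

Since $\mathcal A^*\mathcal A$ is a projection, this form covers both gradient and proximal data-consistency steps.

### 2.2. Nemytskii Neural Operator

Each prior $\mathcal D_t$ has its own lifting $\gamma$, spectral maps $\psi^{(\ell)}$, spatial maps $\phi^{(\ell)}$ and aggregation $\xi$:

$$
\begin{aligned}
f^{(0)}(x)&=\gamma(x,v(x))\in\mathbb R^c,\\
h^{(\ell)}&=\operatorname{Re}\sum_\kappa\psi^{(\ell)}\big(\kappa,\widehat f^{(\ell-1)}(\kappa)\big)e_\kappa,\\
f^{(\ell)}(x)&=f^{(\ell-1)}(x)+\phi^{(\ell)}(x,h^{(\ell)}(x)),\qquad 1\le\ell\le L,\\
\mathcal D_t(v)(x)&=v(x)+\xi(x,f^{(L)}(x)).
\end{aligned}
$$

The frequency filter imposes $\psi^{(\ell)}(\kappa,z)=z$ for $\kappa\notin\mathcal B$. Thus a spectral step, like a data-consistency step, adds a trigonometric polynomial to its input.

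Coordinate inputs need not be periodic. We therefore write $C^\alpha$ for the Hölder space on the closed cube $[0,1]^d$, and $C^\alpha(\mathbb T^d)$ for its periodic subspace. The notation $C^{1/2-}$ means $\bigcap_{\alpha<1/2}C^\alpha$, and $H^s$ is the periodic Sobolev space. A network with locally Lipschitz $\gamma,\phi^{(\ell)},\xi$ has Lipschitz outputs on the cube.

### 2.3. Discretization and Exactness

For $N=(N_1,\dots,N_d)$, let $\mathcal S_N$ sample on $\Gamma_N=\prod_i\{j/N_i:0\le j<N_i\}$, and let $\|\cdot\|_N$ be the root mean square over $\Gamma_N$. The grid implementation replaces Fourier coefficients by

$$
a_N[v](\kappa)=|\Gamma_N|^{-1}\sum_{x\in\Gamma_N}v(x)e(-\kappa\cdot x).
$$

As in [4, Corollary 3.2], it uses $\mathcal A_Nv=a_N[v]|_{\mathcal P}$ and $\mathcal A_N^*=\mathcal S_N\mathcal A^*$. Its output is $u_N^K(y)$. Let $\mathcal T_{\rm rect}$ consist of all $N$ with $\min_iN_i\ge N_0$, and let $\mathcal T_{\rm sq}$ consist of those with equal sides.

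A continuous function $u$ is **alias-free** on a family $\mathcal T$ if

$$
\mathcal A_N\mathcal S_Nu=\mathcal Au\qquad\text{for all }N\in\mathcal T. \tag{1}
$$

A network is **exact** on $\mathcal T$ if, for all $y$ and all $N\in\mathcal T$,

$$
u_N^K(y)=\mathcal S_Nu^K(y),\qquad \mathcal A_Nu_N^K(y)-y=\mathcal Au^K(y)-y. \tag{2}
$$

Given the first identity, the second says that the output is alias-free. Equivalently, a further data-consistency step of nonzero size would commute with sampling. The affine networks of [4, Corollary 3.2] are exact.

A class of networks is **universal** if, for every compact $\mathcal K\subset\mathcal Y$, it approximates uniformly on $\mathcal K$ every continuous map $R:\mathcal K\to L^2$ with $\mathcal AR(y)=y$.

## 3. Theoretical Analysis

We first restrict what a smooth exact network can output, and then construct exact networks just below the critical smoothness. Appendix A contains the proofs.

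### 3.1. The Obstruction above One Half

Let $\mathcal P^{\rm fold}$ be the set of $k\notin\mathcal P$ that are congruent, coordinate by coordinate, to a point of $\mathcal P$ modulo some $N\in\mathcal T_{\rm rect}$.

**Theorem 3.1.** *Let $\alpha>1/2$.*

*(a) Let $u$ be alias-free on $\mathcal T_{\rm rect}$. Suppose that $u\in C^\alpha$, or that $u\in C^\epsilon\cap H^{1/2}$ for some $\epsilon>0$. Then*

$$
\widehat u(\kappa+n\mathbf e_i)=-\widehat u(\kappa-n\mathbf e_i)\qquad(\kappa\in\mathcal P,\ n\ge N_0,\ 1\le i\le d). \tag{3}
$$

*(b) Let $\mathcal P=P_1\times\dots\times P_d$ with $m_i=\max P_i\ge1$. If $u\in C^\alpha$ is alias-free on $\mathcal T_{\rm rect}$, then $\widehat u=0$ on $\mathcal P^{\rm fold}$.*

*(c) For such a mask and all $H,\varepsilon>0$, there is $N_*$ with the following property. If $\|u\|_{C^\alpha}\le H$ and $|\mathcal A_N\mathcal S_Nu-\mathcal Au|\le1/N_*$ on all grids with sides in $[N_0,N_*]$, then $\|\widehat u\|_{\ell^2(\mathcal P^{\rm fold})}\le\varepsilon$.*

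**Interpretation.** Part (b) says that aliases cannot cancel: every mode that folds onto the mask on some grid must be absent. This excludes all $k$ with $|k_i|\ge N_0-m_i$ for every $i$. In one dimension the output has degree less than $N_0-m$, however fine the reconstruction grid. A mask that contains such a product, for example a central calibration region, inherits its obstruction.

The theorem uses only the regularity of the output. It therefore covers NNOs built from ReLU or GELU networks of any size, as well as other architectures. Part (c) shows that the obstruction persists for approximate exactness on finitely many grids.

### 3.2. Universality below One Half

The main step is a correction theorem for functions of one variable.

**Theorem 3.2.** *Let $m\ge0$ be an integer, and let $w\in C^\infty(\mathbb T;\mathbb C)$ satisfy $\widehat w(n)=0$ for $|n|\le m$. Put $A=\sum_n|n||\widehat w(n)|$. For every $0<\eta\le1/8$ there is $\widetilde w\in C^{1/2-}(\mathbb T)$ such that*

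$$
\sum_{j=0}^{N-1}\widetilde w(j/N)\,e(-\kappa j/N)=0\qquad\text{for all }N\ge1,\ |\kappa|\le m. \tag{4}
$$

*It equals $w$ outside a set of measure at most $C\eta$. For all $N\ge1$ and $0<\alpha<1/2$,*

$$
\|\mathcal S_N(w-\widetilde w)\|_N\le C_\alpha A\big(\sqrt\eta+N^{-\alpha}\big),\qquad \|w-\widetilde w\|\le CA\sqrt\eta. \tag{5}
$$

*The constants depend only on $m$ and, where indicated, on $\alpha$.*

The proof corrects $w$ near the rationals, one denominator at a time, in the spirit of the stagewise construction of [12]. Denominator $q$ receives bumps of width $q^{-2-o(1)}$. Each correction disturbs infinitely many later denominators, and the difficulty is to control this feedback. We show that bumps of height at most $q^{-1+o(1)}$ still suffice, which gives the exponent $1/2$.

**Theorem 3.3.** *The networks with all of the following properties form a universal class.*

1. *They are exact on $\mathcal T_{\rm rect}$, and $\mathcal A_Nu_N^K(y)=y$ on all these grids.*
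2. *They have $K=L=1$, and $\gamma,\phi,\xi$ are position-independent.*
3. *The maps $\gamma$, $\phi$ and $\psi(\kappa,\cdot)$ are affine.*
4. *The map $\xi$ is of class $C^{1/2-}$, and the outputs lie in $C^{1/2-}(\mathbb T^d)$.*

**Corollary 3.4.**

*(a) For every dimension and every mask, the networks that are exact on $\mathcal T_{\rm rect}$ and have Hölder continuous outputs in $H^s$ are universal if and only if $s<1/2$. Exact networks with outputs in $C^\alpha$ are universal for $\alpha<1/2$ and are not universal for $\alpha>1/2$.*

*(b) There is a nonzero even real function $g\in C^{1/2-}(\mathbb T)$ with $\sum_{j=0}^{N-1}g(j/N)=0$ for every $N\ge1$. No nonzero even Hölder continuous function in $H^{1/2}$ has this property.*

**Interpretation.** Theorem 3.3 keeps every pointwise map in [4, Corollary 3.2] affine except the last. This one change takes the network from no estimation of unmeasured frequencies to universality, and the discretization error stays zero. The price is that $\xi$ is about as rough as a Brownian path. By Theorem 3.1, no exponent above $1/2$ would work.

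### 3.3. Square Grids

For $d=1$ the two grid families coincide. For $d\ge2$ they behave differently. Let $V_M$ be the space of real trigonometric polynomials of degree at most $M$ in each variable that are alias-free on $\mathcal T_{\rm sq}$.

**Theorem 3.5.** *Let $d\ge2$.*

*(a) For all large $M$ there is a linear map $\Pi_M:L^2\to V_M$ with $\mathcal A\Pi_M=\mathcal A$ and*

$$
\|u-\Pi_Mu\|\le C_{s,\mathcal P}\,M^{-\min(s,d/2)}\|u\|_{H^s}\qquad(s\ge0,\ s\ne d/2).
$$

*(b) If $u$ is the sum of an absolutely convergent Fourier series and is not alias-free on $\mathcal T_{\rm sq}$, then $\liminf_{M\to\infty}M^{d/2}\operatorname{dist}(u,V_M)>0$.*

*(c) Theorem 3.3 holds on $\mathcal T_{\rm sq}$ with $\xi$ smooth and with bounded derivatives.*

**Interpretation.** For $s<d/2$, the rate in (a) is the optimal rate for unconstrained trigonometric polynomials. For two-dimensional images with edges, modeled by $s<1/2$, exactness therefore costs only a constant factor in the worst-case error. For smooth images, the rate saturates at $M^{-d/2}$.

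The contrast with Theorem 3.1 is arithmetic. On square grids, a mode $k$ folds onto $\kappa$ exactly when the side length divides $\gcd(k-\kappa)$. In dimension $d\ge2$, a positive proportion of all modes share these greatest common divisors with $k$, and they can be used to cancel its aliases.

## 4. Conclusion

Filling k-space does not force a discretization error. On square grids in dimension at least two, the error can be removed with smooth pointwise maps. On rectangular grids, removing it while keeping universality requires outputs of Sobolev smoothness below $1/2$, within the class of Hölder continuous outputs.

The single Hölder exponent $\alpha=1/2$ remains open. Our results concern what networks can represent, and they do not show that training finds an exact network. The constants depend on the mask, and forward operators other than Cartesian Fourier sampling are not treated.

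## LLM Usage Statement

This paper and its proofs were written by a language model (Claude). The older literature is cited from memory. The proofs use only standard textbook results, the main ones being listed in Appendix A.1.

## References

[1] N. Kovachki et al. Neural operator: Learning maps between function spaces with applications to PDEs. *JMLR* 24, 2023.

[2] S. Lanthaler, A. M. Stuart and M. Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.

[3] S. D. Mis, T. Teolis, I. Dokmanić, M. Lassas and M. V. de Hoop. All roads lead to Markov kernel networks. arXiv:2611.10051, 2026.

[4] G. Xu, J. Tang and J. Li. Discretization-invariant unrolled image reconstruction with Nemytskii neural operators. arXiv:2611.35259, 2026.

[5] F. Bartolucci et al. Representation equivalent neural operators: A framework for alias-free operator learning. *NeurIPS*, 2023.

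[6] V. Fanaskov and I. Oseledets. Spectral neural operators. arXiv:2205.10573, 2022.

[7] U. Subedi and A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.

[8] L. Lu et al. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* 3, 2021.

[9] M. Krishnan et al. GAIA: Geometry-adaptive operator learning for forward and inverse problems. arXiv:2607.01128, 2026.

[10] A. Wintner. *An Arithmetical Approach to Ordinary Fourier Series*. 1945.

[11] J. H. Loxton and J. W. Sanders. On an inversion theorem of Möbius. *J. Austral. Math. Soc. Ser. A* 30, 1980.

[12] A. S. Besicovitch. Problems on continuity. *J. London Math. Soc.* 36, 1961.

[13] P. T. Bateman and S. Chowla. Some special trigonometrical series related to the distribution of prime numbers. *J. London Math. Soc.* 38, 1963.

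[14] R. C. Baker and G. Harman. Exponential sums formed with the Möbius function. *J. London Math. Soc.* 43, 1991.

[15] M. B. Barban and P. P. Vehov. On an extremal problem. *Trudy Moskov. Mat. Obšč.* 18, 1968.

[16] B. Green and T. Tao. Linear equations in primes. *Ann. of Math.* 171, 2010.

[17] F. Herzog and B. M. Stewart. Patterns of visible and nonvisible lattice points. *Amer. Math. Monthly* 78, 1971.

## A. Proofs for Section 3

### A.1. Setting and Conventions

The symbols $\mu$, $\varphi$ and $\tau$ denote the Möbius, Euler and divisor functions. Let $F_q\subset\mathbb T$ be the set of reduced fractions with denominator $q$. The Ramanujan sum $c_q(n)=\sum_{x\in F_q}e(nx)$ is even in $n$. We use the following facts.

**(F1)** If $u$ is the sum of an absolutely convergent Fourier series, then $a_N[\mathcal S_Nu](\kappa)=\sum_{k\equiv\kappa\ (\mathrm{mod}\ N)}\widehat u(k)$.

**(F2)** The Fourier partial sums of degree $X$ of a function in $C^\alpha(\mathbb T)$ have uniform error $O(X^{-\alpha}\log X)$. The series converges absolutely if $\alpha>1/2$ (Bernstein). Also $C^\alpha(\mathbb T^d)\subset H^s$ for $s<\alpha$.

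**(F3)** For $n\ne0$, we have $|c_q(n)|\le\gcd(q,n)$ and $\sum_{1\le a\le X}\gcd(a,n)\le X\tau(|n|)$.

**(F4)** We have $q/\varphi(q)\le\tau(q)\le2\sqrt q$ and $\max_{q\le X}\tau(q)\le X^{O(1/\log\log X)}$ (Wigert).

**(F5)** Over primes, $\sum_{p\le X}1/p=\log\log X+O(1)$ and $\sum_{p\le X}(\log p)/p=O(\log X)$ (Mertens). For $d\ge2$, the primitive vectors of $\mathbb Z^d$ have density $1/\zeta(d)>1/2$.

### A.2. Three Lemmas

The first case of the next lemma is the classical inversion [10, 11] with a boundary term. The second case uses a smooth version of the Barban–Vehov weights [15], estimated by the Fourier method of [16, Appendix D].

**Lemma A.1 (Inversion).** *Let $n_0\ge1$, and let $g:[0,1]\to\mathbb C$ satisfy*

$$
E_N(g):=\frac1N\sum_{j=0}^{N-1}g(j/N)-\int_0^1g=0\qquad(N\ge n_0).
$$

*Suppose that $g\in C^\alpha$ with $\alpha>1/2$, or that $g\in C^\epsilon\cap H^{1/2}$ with $0<\epsilon\le1$. Then $b_n:=\widehat g(n)+\widehat g(-n)$ vanishes for $n\ge n_0$.*

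*Proof.* Fix $n\ge n_0$ and put $a=g(1)-g(0)$.

*First case.* The function $g-a(x-\frac12)$ lies in $C^\alpha(\mathbb T)$, and $x-\frac12$ contributes nothing to the $b_k$. By (F1) and (F2), $\sum_k|b_k|<\infty$ and $E_N(g)=\sum_{k\ge1}b_{kN}-a/(2N)$. Let $D$ be the product of the primes up to $z$. Then

$$
0=\sum_{l\mid D}\mu(l)E_{ln}(g)=\sum_{\gcd(k,D)=1}b_{kn}-\frac a{2n}\prod_{p\le z}\Big(1-\frac1p\Big).
$$

The right side tends to $b_n$ as $z\to\infty$.

*Second case.* Since $g\in H^{1/2}$, Parseval's identity and dominated convergence give $\|g(\cdot+h)-g\|^2=o(h)$ as $h\downarrow0$. The jump at $0$ contributes $(|a|^2+o(1))h$. Hence $a=0$ and $g\in C^\epsilon(\mathbb T)$.

Fix a real $\Phi\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$. For large $z$, put $X=z^{6/\epsilon}$ and

$$
\nu(k)=\sum_{l\mid k}\mu(l)\,\Phi\Big(\frac{\log l}{\log z}\Big).
$$

Then $\nu(1)=1$ and $\nu(k)=0$ for $1<k\le z$. Replacing $g$ by its partial sum of degree $nX$, we obtain from (F2) that

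$$
0=E_{ln}(g)=\sum_{k\le X,\ l\mid k}b_{kn}+O(z^{-3}),
$$

uniformly in $l$. Multiply by $\mu(l)\Phi(\log l/\log z)$ and sum over $l\le z^2$. By Cauchy–Schwarz,

$$
|b_n|\le\Big(\sum_{k\le X}\frac{\nu(k)^2}k\Big)^{1/2}\Big(\sum_{k>z}k|b_{kn}|^2\Big)^{1/2}+O(1/z).
$$

The second factor tends to zero, so it remains to bound the first uniformly in $z$.

Write $\Phi(s)=\int\widetilde\Phi(t)e^{-its}\,dt$, with $\widetilde\Phi$ rapidly decreasing. Then $\nu(k)=\int\widetilde\Phi(t)\prod_{p\mid k}(1-p^{-it/\log z})\,dt$. An Euler product gives

$$
\sum_{k\le X}\frac1k\prod_{p\mid k}|1-p^{-it/\log z}|^2\le\exp\sum_{p\le X}\frac{\min(2,|t|\log p/\log z)^2}{p-1}.
$$

By (F5), the primes up to $z^{1/(1+|t|)}$ contribute $O(1)$ to the exponent. The other primes contribute at most $4\log(1+|t|)+O_\epsilon(1)$. Minkowski's inequality now bounds the first factor by $C_\epsilon\int|\widetilde\Phi(t)|(1+|t|)^2\,dt$. ∎

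**Lemma A.2 (Realization).** *Let $\mathcal T\subset\mathcal T_{\rm rect}$. Suppose that the functions in $\ker\mathcal A\cap C^{1/2-}(\mathbb T^d)$ that are alias-free on $\mathcal T$ are dense in $\ker\mathcal A$. Then Theorem 3.3 holds on $\mathcal T$. If the smooth ones are dense, $\xi$ can be chosen smooth with bounded derivatives.*

*Proof.* Let $R$ be a target map on $\mathcal K$. Then $R-\mathcal A^*$ is continuous with values in $\ker\mathcal A$. By density and a smooth partition of unity, $R$ is uniformly approximated by maps of the branch–trunk form [8]

$$
y\mapsto\mathcal A^*y+\sum_{j=1}^J\lambda_j(y)w_j. \tag{6}
$$

Here the $w_j$ belong to the given dense set and $\lambda_j\in C_c^\infty(\mathbb C^{\mathcal P};\mathbb R)$. We realize (6) by a network.

Since $\mathcal Au^0=\mathcal A_N\mathcal S_Nu^0=y$, the first data-consistency step does nothing. Lift $v$ to $(v,0,\dots,0)$, with $|\mathcal P|+d$ additional pairs of channels. Define $\psi$ on $\mathcal B$ as follows, where $z_1$ is its input in the first channel.

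- At $\kappa\in\mathcal P$, it writes $(z_1,-iz_1)$ into the pair indexed by $\kappa$.
- At $\mathbf e_j$, it writes $(1,-i)$ into the pair indexed by $j$.
- All its other outputs on $\mathcal B$ are zero.

Let $\phi$ be the identity. The pairs in $f^{(1)}(x)$ then hold the real and imaginary parts of $Y_\kappa=y_\kappa e_\kappa(x)$ and $Z_j=e(x_j)$. All fields so far have their modes in $\mathcal B$, so every grid computes their exact samples.

Choose a real $\chi\in C_c^\infty((\mathbb C\setminus\{0\})^d)$ equal to $1$ when all $|Z_j|=1$, and put

$$
\xi=\chi(Z)\sum_{j=1}^J\lambda_j\big((Z^{-\kappa}Y_\kappa)_{\kappa\in\mathcal P}\big)\,w_j\Big(\frac{\arg Z}{2\pi}\Big).
$$

This function is compactly supported in $(Y,Z)$ and has the regularity of the $w_j$. The continuum output is (6), and each grid returns its samples. Finally, $\mathcal A_N\mathcal S_Nw_j=\mathcal Aw_j=0$, so all data residuals vanish. ∎

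For an integer vector, $\gcd$ denotes the greatest common divisor of its entries. We set $\gcd(0)=\infty$.

**Lemma A.3 (Large common divisors).** *Let $d\ge2$ and $\delta\in\mathbb Z^d\setminus\{0\}$. For all integers $n,G,X\ge1$,*

$$
\#\{q\in\mathbb Z^d:\|q\|_\infty\le X,\ \gcd(\delta+nq)>G\}\le C_\delta\,(X^d/G+X).
$$

*Proof.* At most $2X+1$ of the vectors $q$ lie on the line $\mathbb R\delta$. For any other $q$, the number $g=\gcd(\delta+nq)$ divides a nonzero minor $\delta_iq_j-\delta_jq_i$. Hence $g\le2\|\delta\|_\infty X$.

For a given $g$, the congruence $\delta+nq\equiv0\pmod g$ requires $\gcd(g,n)\mid\delta$. It determines $q$ modulo $g/\gcd(g,n)$, which is at least $g/\|\delta\|_\infty$. It therefore has at most $(4\|\delta\|_\infty X/g)^d$ solutions in the box. Sum over $g>G$. ∎

### A.3. Proof of Theorem 3.1

*(a)* Let $g(x_i)$ be the integral of $u\,e_{-\kappa}$ over the other variables. It has the regularity assumed for $u$, and $\widehat g(n)=\widehat u(\kappa+n\mathbf e_i)$. Letting the other sides of the grid tend to infinity in (1) gives $E_{N_i}(g)=0$ for $N_i\ge N_0$. Lemma A.1 gives (3). This argument also applies to complex $u$.

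*(b)* First let $d=1$ and $k\ge N_0-m$. Apply (3) with $(\kappa,n)=(-m,k+m)$ and with $(\kappa,n)=(m,k+3m)$:

$$
\widehat u(k)=-\widehat u(-k-2m)=\widehat u(k+4m).
$$

Iterating and using the Riemann–Lebesgue lemma gives $\widehat u(k)=0$. Negative $k$ are treated symmetrically.

For general $d$, consider the one-variable functionals $Q_{n,\kappa}g=a_n[\mathcal S_ng](\kappa)$ and $Q_{\infty,\kappa}g=\widehat g(\kappa)$. By (1),

$$
(Q_{N_1,\kappa_1}\otimes\dots\otimes Q_{N_d,\kappa_d})u=\widehat u(\kappa)\qquad(\kappa_i\in P_i,\ N_i\ge N_0).
$$

By continuity of $u$, any of the $N_i$ may be infinite.

Let $k\in\mathcal P^{\rm fold}$ and $I=\{i:k_i\notin P_i\}$. The set $I$ is nonempty, and $|k_i|\ge N_0-m_i$ for $i\in I$. Expanding the differences shows that

$$
\Big(\bigotimes_{i\in I}(Q_{N_i,\kappa_i}-Q_{\infty,\kappa_i})\otimes\bigotimes_{i\notin I}Q_{\infty,k_i}\Big)u=0
$$

for all $N_i\ge N_0$ and $\kappa_i\in P_i$.

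Fix $i\in I$ and apply all the other factors to $u$. They are finite measures, so the result is a $C^\alpha$ function of $x_i$. It is alias-free for the mask $P_i$. By the one-dimensional case, the identity remains true with $Q_{\infty,k_i}$ as its $i$-th factor. Making this replacement for each $i\in I$ in turn gives $\widehat u(k)=0$.

*(c)* Otherwise there are counterexamples with $N_*\to\infty$. By Arzelà–Ascoli, a subsequence converges uniformly to some $u\in C^\alpha$. This limit is alias-free on $\mathcal T_{\rm rect}$ and satisfies $\|\widehat u\|_{\ell^2(\mathcal P^{\rm fold})}\ge\varepsilon$, contradicting (b). ∎

### A.4. Proof of Theorem 3.2

Constants in this proof depend on $m$ and on their subscripts, but never on $w$ or $\eta$. Define

$$
\sigma_q(g)=\Big(\sum_{x\in F_q}g(x)e(-\kappa x)\Big)_{|\kappa|\le m},
$$

and measure these vectors in the maximum norm. The grid $\Gamma_N$ is the disjoint union of the $F_q$ with $q\mid N$. To prove (4), it therefore suffices to arrange $\sigma_q(\widetilde w)=0$ for every $q$. Since $w$ has no modes in $[-m,m]$, (F3) gives

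$$
\|w\|_\infty\le A,\qquad|\sigma_q(w)|\le\max_{|\kappa|\le m}\sum_n|\widehat w(n)||n-\kappa|\le2A. \tag{7}
$$

**Bumps.** Let $J=4m+1$, and fix $\chi\in C_c^\infty(-1,1)$ equal to $t^J/J!$ near $t=0$. For $0<\rho<1/2$, define a function on $\mathbb T$, supported in $(-\rho,\rho)$, by

$$
\beta_\rho(x)=\rho^J\prod_{|n|\le2m}(\partial_x-2\pi in)\,\big[\chi(x/\rho)\big].
$$

Then $\beta_\rho(0)=1$ and $\widehat\beta_\rho(n)=0$ for $|n|\le2m$. Moreover $\|\beta_\rho^{(a)}\|_\infty\le C\rho^{-a}$ for $0\le a\le3$, so $|\widehat\beta_\rho(n)|\le C\rho(1+\rho|n|)^{-3}$.

For every integer $|h|\le2m$ and every $r\ge1$, it follows that

$$
\sum_n(1+\rho|n|)\,|\widehat\beta_\rho(n)|\,|c_r(n+h)|\le C\sum_{n\ge1}\frac{\rho\gcd(r,n)}{(1+\rho n)^2}\le C\tau(r). \tag{8}
$$

The first inequality uses the vanishing of the term with $n+h=0$. The second follows from (F3) by partial summation.

**Small denominators.** Let $p$ be a trigonometric polynomial of degree at most $m$. The map $\widehat p\mapsto\sigma_q(p)$ has matrix $(c_q(l-\kappa))_{\kappa,l}$. Its diagonal entries equal $\varphi(q)$, and its other entries have modulus at most $2m$. Fix $j_0\ge3$, depending only on $m$, such that for $q\ge2^{j_0}$ this matrix has an inverse of norm at most $2/\varphi(q)$.

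We handle the remaining denominators by setting $\rho_*=\eta4^{-j_0}$ and

$$
W_*=\sum_{q<2^{j_0}}\sum_{a\in F_q}w(a)\,\beta_{\rho_*}(\cdot-a).
$$

These bumps have disjoint supports, so $w-W_*$ vanishes on $F_q$ for $q<2^{j_0}$. Since $|\widehat W_*(n)|\le CA|\widehat\beta_{\rho_*}(n)|$, estimate (8) gives

$$
|\sigma_r(W_*)|\le CA\tau(r)\qquad(r\ge1). \tag{9}
$$

**Large denominators.** Say that $q$ has *level* $j$ if $2^j\le q<2^{j+1}$. For $q$ of level $j\ge j_0$, put

$$
\Delta_j=\frac j{\sqrt{\log j}},\qquad\rho_j=\eta\,2^{-2j-\Delta_j},\qquad B_q=\sum_{a\in F_q}\beta_{\rho_j}(\cdot-a).
$$

Distinct fractions whose denominators have levels $i$ and $j$ are more than $2^{-i-j-2}$ apart. If $i\le j+\Delta_j$, this distance exceeds $2\rho_j$. Hence the bumps of one level have disjoint supports, $B_q=1$ on $F_q$, and

$$
B_q=0\text{ on }F_r\quad\text{whenever }r\ne q\text{ has level at most }j+\Delta_j. \tag{10}
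$$

For $r=2^{j_0},2^{j_0}+1,\dots$ in turn, let $p_r$ be the trigonometric polynomial of degree at most $m$ determined by

$$
\sigma_r(p_r)=t_r:=\sigma_r\Big(w-W_*-\sum_{2^{j_0}\le q<r}p_qB_q\Big). \tag{11}
$$

Its coefficients have modulus at most $2|t_r|/\varphi(r)$. Let $W_j$ be the sum of the $p_qB_q$ over level $j$, and let $T_j$ be the maximum of $|t_q|$ over that level.

**Feedback between levels.** Put $D_i=\max_{n\le2^{6i}}\tau(n)$. By (F4), $D_i\le2^{Ci/\log i}$. We claim that if $r$ has level $i>j$, then

$$
|\sigma_r(W_j)|\le CD_i^3T_j. \tag{12}
$$

We may assume that $W_j$ does not vanish identically on $F_r$. The separation of fractions then forces $\rho_j>2^{-i-j-2}\ge2^{-3i}$. For $0<|n|\le\rho_j^{-2}$ we therefore have $\tau(|n|)\le D_i$. For larger $|n|$ we have $\tau(|n|)\le2\sqrt{|n|}\le2\rho_j|n|$. By (F3) and (F4), for every $n\ne0$,

$$
\sum_{q\text{ of level }j}\frac{|c_q(n)|}{\varphi(q)}\le2D_i\,\tau(|n|)\le4D_i^2(1+\rho_j|n|). \tag{13}
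$$

Since $\widehat B_q(n)=\widehat\beta_{\rho_j}(n)c_q(n)$, the $\kappa$-th entry of $\sigma_r(W_j)$ equals

$$
\sum_{|l|\le m}\ \sum_{|n|>2m}\widehat\beta_{\rho_j}(n)\,c_r(n+l-\kappa)\sum_{q\text{ of level }j}\widehat p_q(l)\,c_q(n).
$$

Bound the inner sum using (13), and then apply (8) and $\tau(r)\le D_i$. This proves (12).

**Growth of the corrections.** Combining (7) and (9)–(12) gives

$$
T_i\le CD_i^3\Big(A+\sum_{j\ge j_0:\ j+\Delta_j<i}T_j\Big). \tag{14}
$$

Every $j$ in this sum satisfies $j\le i-\Delta_i/2$. For $j\le i/2$ this follows from $\Delta_i\le i$. For $j>i/2$ it follows from $\Delta_j\ge\Delta_i/2$.

Fix $\theta>0$. Since $\log D_i=o(\Delta_i)$, there is $i_\theta$ such that

$$
C(i+1)D_i^3\,2^{-\theta\Delta_i/2}\le1\qquad(i\ge i_\theta).
$$

For the finitely many $i<i_\theta$, (14) gives $T_i\le C_\theta A$ with $C_\theta\ge1$. Induction using (14) now gives $T_i\le C_\theta A\,2^{\theta i}$ for all $i$.

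**Convergence and regularity.** The bumps of level $j$ have disjoint supports, so $\|W_j\|_\infty+\rho_j\|W_j'\|_\infty\le CD_j2^{-j}T_j$. Thus, for every $\theta>0$,

$$
\|W_j\|_\infty+\rho_j\|W_j'\|_\infty\le C_\theta A\,2^{-(1-\theta)j}. \tag{15}
$$

Given $0<\alpha<1/2$, choose $\theta<1-2\alpha$. Interpolation gives

$$
\|W_j\|_{C^\alpha}\le C_\theta A\,\eta^{-\alpha}\,2^{-(1-\theta-2\alpha)j+\alpha\Delta_j},
$$

which is summable in $j$. The construction does not depend on $\alpha$. Therefore

$$
\widetilde w=w-W_*-\sum_{j\ge j_0}W_j\in C^{1/2-}(\mathbb T).
$$

By (10), no $B_q$ with $q>r$ changes the values on $F_r$. The choice of $W_*$ and (11) hence give $\sigma_r(\widetilde w)=0$ for all $r$, which proves (4).

**Size of the modification.** The function $W_j$ is supported on at most $2^{2j+1}$ intervals of length $2\rho_j$. Their total length is at most $4\eta2^{-\Delta_j}$. Summing over $j$ and including $W_*$ gives the measure bound.

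Each of these intervals contains at most $2\rho_jN+1$ nodes of $\Gamma_N$. Consequently

$$
\|\mathcal S_NW_j\|_N\le C\|W_j\|_\infty\min(1,\eta+4^j/N)^{1/2}\le C\|W_j\|_\infty\big(\sqrt\eta+(4^j/N)^\alpha\big).
$$

Likewise $\|\mathcal S_NW_*\|_N\le CA(\sqrt\eta+N^{-1/2})$. Summing with (15) proves the first bound in (5). Fixing $\alpha=1/4$ and letting $N\to\infty$ proves the second. ∎

### A.5. Proof of Theorem 3.3 and Corollary 3.4

For $k\in\mathbb Z$ with $|k|\le m$, put $\widetilde e_k=e_k$. For $|k|>m$, let $\widetilde e_k$ be the correction of $e_k$ from Theorem 3.2. Since $N_0>2m$, in both cases

$$
a_n[\mathcal S_n\widetilde e_k](\kappa)=\mathbf 1_{k=\kappa}\qquad(n\ge N_0,\ |\kappa|\le m).
$$

Now let $k\in\mathbb Z^d\setminus\mathcal P$. The product $\prod_i\widetilde e_{k_i}(x_i)$ lies in $C^{1/2-}(\mathbb T^d)$. Its discrete Fourier coefficients on $\mathcal P$ vanish for all $N\in\mathcal T_{\rm rect}$. Passing to the limit shows that its continuum coefficients on $\mathcal P$ vanish too. Since $\mathcal P=-\mathcal P$, the same holds for its real and imaginary parts.

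As $\eta\to0$, this product tends to $e_k$ in $L^2$. The real and imaginary parts of these $e_k$ span a dense subspace of $\ker\mathcal A$. Lemma A.2 now proves Theorem 3.3.

The positive statements in Corollary 3.4(a) follow from Theorem 3.3 and (F2). For the negative statements, note that (3) is preserved under $L^2$ limits. It fails for the image $\cos\big(2\pi(\kappa+N_0\mathbf e_1)\cdot x\big)$ with $\kappa\in\mathcal P$, which lies in $\ker\mathcal A$. This image therefore cannot be approximated at $y=0$.

For Corollary 3.4(b), apply Theorem 3.2 with $m=0$ and $w=\cos2\pi x$. Let $g$ be the even part of $\operatorname{Re}\widetilde w$. Its Riemann sums vanish, and $g\ne0$ for small $\eta$ by (5). Conversely, let $g$ be even, Hölder continuous and in $H^{1/2}$, with vanishing Riemann sums. Then $\int g=0$, and Lemma A.1 with $n_0=1$ gives $g=0$. ∎

### A.6. Proof of Theorem 3.5

*(a)* Let $U$ be the space of complex trigonometric polynomials with no modes in $\mathcal P$. For $p\in U$, $\kappa\in\mathcal P$ and $n\ge1$, define

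$$
\Lambda_{\kappa,n}(p)=\sum_{k:\ \gcd(k-\kappa)=n}\widehat p(k),
$$

and write $\Lambda(p)$ for the family of these numbers. On the square grid of side $N$, (F1) gives $a_N[\mathcal S_Np](\kappa)=\sum_{n:\,N\mid n}\Lambda_{\kappa,n}(p)$. Thus $\Lambda(p)=0$ implies that $p$ is alias-free. We cancel $\Lambda(p)$ using the recurrence of gcd patterns, in the spirit of [17].

**Spreading a fixed polynomial.** We claim that for fixed $p\in U$ and large $M$ there is $p'\in U$ of degree at most $M$ with

$$
\Lambda(p')=\Lambda(p),\qquad\|p'\|\le C_pM^{-d/2}. \tag{16}
$$

It suffices to treat $p=e_k$. Apply Lemma A.3 to $\delta=k-\kappa$ for each $\kappa\in\mathcal P$. Its constant does not depend on $n$. We can therefore choose $G\ge\max_\kappa\gcd(k-\kappa)$ large and then set $n=G!$. For all large $X$, at least $X^d$ vectors $q$ with $\|q\|_\infty\le X$ then satisfy $\gcd(k+nq-\kappa)\le G$ for every $\kappa\in\mathcal P$.

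For these $q$, both $\gcd(k+nq-\kappa)$ and $\gcd(k-\kappa)$ divide $n$. Each therefore divides the other, and $\Lambda(e_{k+nq})=\Lambda(e_k)$. Take $X=\lfloor M/(2n)\rfloor$ and let $p'$ be the average of these modes. This proves (16).

**Cancelling large divisors.** By Lemma A.3 and (F5), there are integers $G,X_0\ge1$, depending only on $\mathcal P$, with the following property. For every $\kappa\in\mathcal P$, $n\ge1$ and $X\ge X_0$, at least $X^d$ primitive vectors $q$ with $\|q\|_\infty\le X$ satisfy

$$
\gcd(\kappa+nq-\kappa')\le G\qquad\text{for all }\kappa'\in\mathcal P\setminus\{\kappa\}.
$$

For $G<n\le M/(2X_0)$, take $X=\lfloor M/(2n)\rfloor$ and let $w_{\kappa,n}$ be the average of the corresponding modes $e_{\kappa+nq}$. For large $M$, it belongs to $U$, has degree at most $M$, and satisfies $\|w_{\kappa,n}\|^2\le(4n/M)^d$.

Among the functionals $\Lambda_{\kappa',n'}$ with $n'>G$, only $\Lambda_{\kappa,n}$ is nonzero on any of these modes, and $\Lambda_{\kappa,n}(w_{\kappa,n})=1$. In particular, the $w_{\kappa,n}$ have disjoint spectra.

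Let $p$ be the part of the Fourier series of $u$ on $\{\|k\|_\infty\le M/(4X_0)\}\setminus\mathcal P$. For large $M$, $\Lambda_{\kappa,n}(p)=0$ when $n>M/(2X_0)$. Put

$$
p_1=\sum_{\kappa\in\mathcal P}\ \sum_{G<n\le M/(2X_0)}\Lambda_{\kappa,n}(p)\,w_{\kappa,n}.
$$

Write $S=M^{\max(d-2s,0)}$. Since $s\ne d/2$, for $1\le n\le M$ we have

$$
n^d\sum_{0<\|q\|_\infty\le M/n}|nq|^{-2s}\le CS.
$$

Cauchy–Schwarz therefore gives

$$
n^d|\Lambda_{\kappa,n}(p)|^2\le CS\sum_{\gcd(k-\kappa)=n}|k-\kappa|^{2s}|\widehat u(k)|^2 .
$$

Summing over $\kappa$ and $n$, we obtain $\|p_1\|^2\le CM^{-d}S\|u\|_{H^s}^2$.

**Cancelling small divisors.** The vector $\Lambda(p-p_1)$ belongs to the space of elements of $\Lambda(U)$ that vanish for $n>G$. This space is finite-dimensional and independent of $M$. The entries of the vector are bounded by

$$
(1+|\mathcal P|)\sum_k|\widehat p(k)|\le C\sqrt S\,\|u\|_{H^s}.
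$$

Apply (16) to preimages of a fixed basis of this space. We obtain $p_2\in U$ of degree at most $M$, depending linearly on $u$, with

$$
\Lambda(p_2)=\Lambda(p-p_1),\qquad\|p_2\|^2\le CM^{-d}S\|u\|_{H^s}^2 .
$$

Define $\Pi_Mu=\mathcal A^*\mathcal Au+\operatorname{Re}(p-p_1-p_2)$. It lies in $V_M$ and has the same measurements as $u$. The truncation error is at most $CM^{-s}\|u\|_{H^s}$, and $M^{-d}S=M^{-2\min(s,d/2)}$. This proves (a).

*(b)* By (F1), there are $\kappa\in\mathcal P$ and a side length $N\ge N_0$ with $b:=\sum_{q\ne0}\widehat u(\kappa+Nq)\ne0$. The same sum vanishes for every $p\in V_M$. Hence

$$
|b|-\sum_{\|k\|_\infty>M}|\widehat u(k)|\le\sum_{\|k\|_\infty\le M}|\widehat u(k)-\widehat p(k)|\le(2M+1)^{d/2}\|u-p\|.
$$

The left side tends to $|b|$, which proves (b).

*(c)* By (a), the alias-free trigonometric polynomials in $\ker\mathcal A$ are dense in $\ker\mathcal A$. Apply Lemma A.2. ∎
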